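\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal regulation of a L\'evy input fluid queue\\ at Poisson inspection times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fluid queue is fed by one of two spectrally positive L\'evy processes, neither of them a subordinator. The input can be changed, at a fixed cost, only at Poisson inspection times. For a linear holding cost and any two inputs of finite variance, we prove that a rule with two thresholds minimises the discounted cost among all non-anticipating policies. Such a rule also minimises the average cost if one of the inputs has negative mean. The inputs need not be ordered, and the inspection rates are arbitrary. We then take a smooth increasing holding cost of polynomial growth, and inputs with matching moments, non-monotone paths and different means, one of them negative. Here two-threshold rules minimise the average cost for all inspection rates and cost parameters if and only if one explicit function is nondecreasing. Under the same monotonicity condition, a single threshold still governs the exit from the faster environment when the controller can make upward workload corrections in the slower one.
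\end{abstract}

\section{Introduction}

In this paper we solve a control problem for a fluid queue that is inspected at Poisson times. The workload evolves as a reflected spectrally positive L\'evy process, whose Laplace exponent is one of two given ones. At each inspection a controller decides which of them is used until the next inspection. The controller pays for holding work, for running each input, and for switching.

The model comes from Palmowski, Vlasiou and Zwart \cite{PVZ}. They fix a regulation mechanism, which may use the workload and its extremes since the last inspection, and study stability, the steady state and its tail. Given mechanisms of related types are analysed in \cite{BRP,BBK,BBR}. We ask which mechanism is best. The natural candidate is a two-threshold, or hysteretic, rule: move to one input when an inspection finds the workload at least $K$, and move back when it finds the workload below $L\leqslant K$.

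We assume that the inputs are not subordinators, and we compare with all non-anticipating policies. For a linear holding cost, Theorem~\ref{th:two} shows that a two-threshold rule minimises the discounted cost for \emph{any} two inputs of finite variance and any inspection rates. The same holds for the average cost if one input has negative mean, even if a switch to the input with the smaller mean adds a random amount of work of finite variance. The inputs may differ freely in drift, Gaussian coefficient and jump measure. In particular, the input that drains the queue faster may be the more variable one.

For nonlinear costs the rule can fail, and we determine exactly when. Take the average cost, no added work, a holding cost satisfying the growth and moment condition \eqref{eq:ass}, and inputs with non-monotone paths and different means, one of them negative. By Theorem~\ref{th:iff}, two-threshold rules are optimal for all inspection rates and cost parameters if and only if the function $H$ in \eqref{eq:H} is nondecreasing. For a quadratic cost this means that the slower input, used alone, is unstable or has a mean workload at least that of the faster one. Finally, if $H$ is nondecreasing, Theorem~\ref{th:lower} gives an optimal lower threshold for the average cost under any finite menu of upward workload corrections in the slower environment. This covers a lost-sales inventory model with exponential lead times.

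The closest optimality results that we know of allow the controller to act at any time, or at every change of the queue length. Rath \cite{Rath} and Chernoff and Petkau \cite{CP} treat reflected Brownian motion with two modes. Lu and Serfozo \cite{LS} and Kitaev and Serfozo \cite{KS} obtain hysteretic policies for the M/M/1 queue from submodularity. For the M/G/1 workload, Tijms \cite{Tijms} evaluates two-threshold rules with two speeds, Doshi \cite{Doshi} optimises the speed without switching costs, and Feinberg and Kella \cite{FK} settle the case of a removable server. Xia and Yao \cite{XY} consider two-mode switching of an Ornstein--Uhlenbeck process. Azcue, Frostig and Muler \cite{AFM} show that two-threshold strategies can fail in a production model with finite capacity. Control at Poisson times has been studied for stopping \cite{DW}, for switching the reward of a diffusion \cite{LW}, and for replenishing a L\'evy inventory \cite{PYB}. In those three problems the controller does not change the law of the driving process.

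The usual way to obtain thresholds is to show that the difference of the two value functions is monotone. We do not prove this below $L$, and we do not need it. We first subtract the value of always using the faster input. For the average cost, a coupling then shows that the \emph{smaller} of the two marginal costs is nondecreasing in the workload; a weighted version holds under discounting. At the first level where the two value functions meet, this triggers a maximum principle for the supremum of the faster input, which rules out a second crossing. The argument uses the absence of negative jumps and the exponential timers. We make no claim for other timers, for downward corrections, or for more than two inputs.

Section~\ref{s:model} describes the model, and Section~\ref{s:prelim} collects facts on L\'evy processes. Section~\ref{s:eq} sets up the optimality equation, and Section~\ref{s:opt} derives the optimal rules. Examples follow in Section~\ref{s:ex}. In Section~\ref{s:nec} we prove that the monotonicity condition is necessary.

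\section{Model description}\label{s:model}

Let $X_0$ and $X_1$ be spectrally positive L\'evy processes, neither of which is a subordinator, and put $\mu_i=-EX_i(1)$. At time $t$ the queue is in environment $J(t)\in\{0,1\}$. In environment $i$ the net input is $X_i$, and inspections occur at rate $q_i\in(0,\infty)$.

At an inspection in environment $1$ the controller chooses the next environment, free of charge. At an inspection in environment $0$ the controller chooses an action $a$ from a finite menu. This action costs $k_a\geqslant0$, adds an independent amount of work distributed as $B_a\geqslant0$, and leads to environment $j_a$. At least one action has $j_a=1$. The workload is
\[
V(t)=x+\sum_{i=0,1}\int_0^t\one\{J(s-)=i\}\dd X_i(s)+\sum_{S\leqslant t}B_{a(S)}+\ell(t),
\]
where $\ell$ is the Skorokhod regulator at zero, which is continuous. Here and below, sums over $S$ run over the inspections in environment $0$, and $a(S)$ is the action taken.

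Formally, the two inputs and the two Poisson processes of inspection times, with the corrections as marks, are independent and have independent increments with respect to some filtration. A \emph{policy} is a predictable process that specifies the decision to be taken if an inspection occurs at time $t$. It may use the whole past, including the extremes of the workload, and additional randomness. When we run the same policy from two initial workloads, we mean that this decision process is the same.

The cost up to time $t$ is
\[
C(t)=\int_0^t\big(h(V(s))+r_{J(s)}\big)\dd s+\sum_{S\leqslant t}k_{a(S)},
\]
with $r_0,r_1\geqslant0$ and $h\geqslant0$. Throughout, $c$ denotes positive constants that may change from line to line. We assume that $h\in C^1[0,\infty)$ and that, for some integer $n\geqslant1$,
\begin{equation}\label{eq:ass}
0\leqslant h'(x)\leqslant c(1+x)^{n-1},\qquad h(x)\geqslant x^n/c-c,\qquad E|X_i(1)|^{n+1}<\infty,\qquad EB_a^{n+1}<\infty .
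\end{equation}
For $\alpha>0$ we minimise the discounted cost $E\int_0^\infty\e^{-\alpha t}\dd C(t)$. By the case $\alpha=0$ we mean minimising the average cost $\limsup_{t\to\infty}EC(t)/t$.

Our main case is the \emph{switching model}, in which the menu has two actions. One is to stay in environment $0$, with no cost and no correction. The other is to move to environment $1$, with cost $k$ and correction $B$. For $0\leqslant L\leqslant K\leqslant\infty$, the \emph{two-threshold rule} $(L,K)$ acts as follows at an inspection:
\begin{enumerate}
\item in environment $1$, it moves to environment $0$ if and only if $V<L$;
\item in environment $0$, it moves to environment $1$ if and only if $V\geqslant K$.
\end{enumerate}
The two kinds of switch alternate. Hence a charge $k'$ for moving from $1$ to $0$ is equivalent to adding $k'$ to $k$ and $\alpha k'$ to $r_0$. In particular, when $B=0$ we may label the environments as we like.

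\section{Preliminaries on L\'evy processes}\label{s:prelim}

Let $\psi_i(\theta)=\log E\e^{-\theta X_i(1)}$ for $\theta\geqslant0$. This function is convex and tends to infinity, and $\Phi_i(\alpha)$ denotes the largest root of $\psi_i(\theta)=\alpha$. Let $Y_i$ be $X_i$ reflected at zero, let $e_q$ be an independent exponential time of rate $q$, and let $\tau_x$ be the first time that the process under consideration is at or below $x$. A subscript on $E$ gives the initial level.

\subsection{Fluctuation identities}

For $\alpha>0$ put $M_\alpha=\sup_{t\leqslant e_\alpha}X_1(t)$ and $c_\alpha=\Phi_1(\alpha)/\alpha$. If $\mu_1>0$, put $M_0=\sup_{t\geqslant0}X_1(t)$ and $c_0=1/\mu_1$; then $\Phi_1(0)=0$ and $c_\alpha\to c_0$ as $\alpha\downarrow0$. The case $\alpha=0$ always carries the assumption $\mu_1>0$.

We use the following standard facts; see \cite{Asm,Kyp}. For $z\geqslant x$, the process $X_i$ satisfies $E_z\e^{-\alpha\tau_x}=\e^{-\Phi_i(\alpha)(z-x)}$ when $\alpha>0$. Started from zero, $Y_1(e_\alpha)$ has the law of $M_\alpha$. The law of $M_0$ is stationary for $Y_1$, and $EM_0^n<\infty$ under \eqref{eq:ass}. Also, $P(M_\alpha\leqslant\eta)>0$ for all $\eta>0$.

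\begin{lem}\label{l:pot}
For $\alpha\geqslant0$, measurable $\phi\geqslant0$ and $z\geqslant x$,
\[
E_z\int_0^{\tau_x}\e^{-\alpha t}\phi(X_1(t))\dd t=c_\alpha\int_x^z\e^{-\Phi_1(\alpha)(z-s)}E\phi(s+M_\alpha)\dd s .
\]
\end{lem}
\begin{proof}
Let $\alpha>0$ and start $X_1$ from zero. By the Wiener--Hopf factorisation, $I=-\inf_{t\leqslant e_\alpha}X_1(t)$ is exponential with rate $\Phi_1(\alpha)$, and $X_1(e_\alpha)+I$ is independent of $I$ and distributed as $M_\alpha$. The left-hand side equals $\alpha^{-1}E[\phi(z+X_1(e_\alpha));I<z-x]$, which gives the formula. For $\alpha=0$, let $\alpha\downarrow0$ with $\phi$ bounded and continuous.
\end{proof}

The next lemma is a form of the complete maximum principle of potential theory.

\begin{lem}\label{l:max}
Let $m\geqslant0$ be continuous and let $b(s)=Em(s+M_\alpha)$ be finite. If $b(s)\leqslant b(x)$ for all $s\geqslant x$, then $b(x)\leqslant m(x)$.
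\end{lem}
\begin{proof}
The strong Markov property at the first passage of $X_1$ above $\eta>0$ gives
\[
b(x)\leqslant P(M_\alpha\leqslant\eta)\max_{[x,x+\eta]}m+P(M_\alpha>\eta)\,b(x).
\]
Hence $b(x)\leqslant\max_{[x,x+\eta]}m$. Now let $\eta\downarrow0$.
\end{proof}

\subsection{Estimates that hold for every policy}

Let $\sigma_i^2$ and $\Pi_i$ be the Gaussian coefficient and the L\'evy measure of $X_i$. For $\phi\in C^2[0,\infty)$ with $\phi''(x)=O(x^{n-1})$, put
\[
\A_i\phi(x)=-\mu_i\phi'(x)+\tfrac12\sigma_i^2\phi''(x)+\int_0^\infty\big(\phi(x+z)-\phi(x)-z\phi'(x)\big)\Pi_i(\mathrm{d}z).
\]
This function is continuous and equals $-\mu_i\phi'(x)+O(x^{n-1})$. Put also $\mathcal{B}_a\phi(x)=E\phi(x+B_a)$.

By \eqref{eq:ass} and the Burkholder--Davis--Gundy inequality, $E\sup_{s\leqslant t}V(s)^{n+1}$ is finite and grows at most polynomially in $t$. It\^o's formula therefore shows that
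\begin{equation}\label{eq:ito}
\phi(V(t))-\int_0^t\A_{J(s)}\phi(V(s))\dd s-\phi'(0)\ell(t)-\sum_{S\leqslant t}(\mathcal{B}_{a(S)}\phi-\phi)(V(S-))
\end{equation}
is a martingale.

Fix $\theta>0$ with $\psi_1(\theta)\geqslant1$ and $\psi_0(\theta)\geqslant1+q_0$. If all corrections vanish, we only ask that $\psi_0(\theta),\psi_1(\theta)\geqslant1$, so that $\theta$ does not depend on the inspection rates. Taking $\phi(x)=\e^{-\theta x}$ in \eqref{eq:ito}, we get for every policy and every stopping time $\tau$
\begin{equation}\label{eq:lyap}
E\int_0^\tau\e^{-\theta V(s)}\dd s\leqslant1+\theta E\ell(\tau).
\end{equation}

\begin{lem}\label{l:tail}
If a policy satisfies $E\int_0^{\tau_x}(1+h(V(s)))\dd s<\infty$, then $E[(1+V(t))^{n+1};t<\tau_x]\to0$ as $t\to\infty$.
\end{lem}
\begin{proof}
Let $\mu=1+\max_i|\mu_i|$. Then $V(t+u)\geqslant V(t)-\mu u+N(u)$, where $N$ is a martingale whose conditional variance given the past $\mathcal{F}_t$ is at most $cu$. Suppose $V(t)$ is large. By Doob's inequality, with conditional probability at least $1/2$ the workload stays above $V(t)/2$ for a time $V(t)/(4\mu)$. Hence on $\{t<\tau_x\}$
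\[
(1+V(t))^{n+1}\leqslant c+c\,E\Big[\int_t^{\tau_x}h(V(s))\dd s\,\Big|\,\mathcal{F}_t\Big].
\]
The claim follows by dominated convergence.
\end{proof}

\section{The optimality equation}\label{s:eq}

For a pair of functions $v=(v_0,v_1)$ put
\[
\T_1v=\min\{v_0,v_1\},\qquad \T_0v=\min_a\{k_a+\mathcal{B}_av_{j_a}\},\qquad m_i=q_i(v_i-\T_iv).
\]
For $\alpha\geqslant0$ and a constant $g$, the optimality equation is
\begin{equation}\label{eq:opt}
v_i(x)=E_x\int_0^\infty\e^{-(\alpha+q_i)t}\,(h+r_i-g+q_i\T_iv)(Y_i(t))\dd t,\qquad i=0,1.
\end{equation}
A policy is \emph{greedy} if it always selects a minimiser in $\T_{J(t-)}v(V(t-))$. For a general policy, let $\varrho(t)\geqslant0$ be $q_{J(t-)}$ times the excess of the selected alternative over this minimum.

\begin{lem}\label{l:mart}
Let $v$ be a continuous solution of \eqref{eq:opt} that is $O(x^{n+1})$. Then
\begin{equation}\label{eq:marti}
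v_i(Y_i(t))-\int_0^t(\alpha v_i+m_i-h-r_i+g)(Y_i(s))\dd s
\end{equation}
is a martingale. For every policy, the process
\[
Z(t)=\e^{-\alpha t}v_{J(t)}(V(t))+\int_0^t\e^{-\alpha s}\big(\mathrm{d}C(s)-g\dd s\big)
\]
is the sum of a martingale and $\int_0^t\e^{-\alpha s}\varrho(s)\dd s$. Thus $Z$ is a submartingale, and it is a martingale if the policy is greedy.
\end{lem}
\begin{proof}
Equation \eqref{eq:opt} expresses $v_i$ as a resolvent of $Y_i$, and \eqref{eq:marti} is the corresponding Dynkin martingale. It describes $v_J(V)$ between inspections. The jumps of $v_J(V)+C$ at inspections have a compensator with density $\varrho-m_J(V)$. Adding the two parts cancels $m_J$. The resulting local martingale is a martingale, because $\sup_{s\leqslant t}V(s)^{n+1}$ is integrable.
\end{proof}

We obtain a solution for $\alpha=0$ by the classical vanishing discount method; compare \cite{Schal}.

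\begin{lem}\label{l:exist}
{\rm(i)} For $\alpha>0$ and $g=0$, equation \eqref{eq:opt} has a continuous, nonnegative, nondecreasing solution $v^\alpha=O(x^n)$. The discounted cost of any policy from $(x,i)$ equals $v_i^\alpha(x)+E\int_0^\infty\e^{-\alpha t}\varrho(t)\dd t$.

{\rm(ii)} Let $\mu_1>0$. Along some sequence $\alpha\downarrow0$, we have $\alpha v_i^\alpha(x)\to g$ and $v^\alpha-\min_jv_j^\alpha(0)\to v$ locally uniformly. The limit $v$ is nonnegative, nondecreasing and $O(x^{n+1})$, and it solves \eqref{eq:opt} with $\alpha=0$. The constant $g\in[0,Eh(M_0)+r_1]$ is the minimal average cost from every initial state. Every greedy policy attains it and satisfies $E\int_0^{\tau_0}(1+h(V(s)))\dd s<\infty$.
\end{lem}
\begin{proof}
(i) The process $Y_i$ started from $x$ exceeds the one started from $0$ by at most $x$. Hence, for large $A$, the right-hand side of \eqref{eq:opt} is a contraction on pairs of continuous functions with the norm $\max_i\sup_x|v_i(x)|/(A+x)^n$. It preserves nonnegativity and monotonicity. The formula for the cost follows from Lemma~\ref{l:mart} as $t\to\infty$.

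(ii) Put $\underline v^\alpha=\min_jv_j^\alpha(0)$, $g_\alpha=\alpha\underline v^\alpha$ and $\hat v^\alpha=v^\alpha-\underline v^\alpha\geqslant0$. Then $\hat v^\alpha$ solves \eqref{eq:opt} with $g=g_\alpha$. Comparison with staying in environment $1$ gives $0\leqslant g_\alpha\leqslant Eh(M_0)+r_1$. The constants in the rest of the proof do not depend on $\alpha$.

From $(x,i)$, either of the states $(0,0)$ and $(0,1)$ can be reached at an expected undiscounted cost of at most $c(1+x)^{n+1}$. To reach $(0,1)$, choose environment $1$ at the first inspection and wait until the queue is empty; Lemma~\ref{l:pot} bounds the cost. To go on to $(0,0)$, choose environment $0$ at the next inspection. With positive probability the queue empties before the following inspection. If it does not, return to $(0,1)$ as before and try again. Optional stopping in Lemma~\ref{l:mart} now gives
\[
0\leqslant\hat v_i^\alpha(x)\leqslant c(1+x)^{n+1}.
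\]

Next take a greedy policy from $(x,i)$, and let $\sigma$ be the time at which $\ell$ reaches $1$. Choose $A$ such that $h(y)-g_\alpha+A\e^{-\theta y}\geqslant(1+h(y))/2$ for all $y$ and $\alpha$. Lemma~\ref{l:mart} gives $\hat v^\alpha_i(x)\geqslant E\int_0^{\sigma\wedge t}\e^{-\alpha s}(h(V(s))-g_\alpha)\dd s$. Together with \eqref{eq:lyap}, this yields
\begin{equation}\label{eq:busy}
E\int_0^\sigma\e^{-\alpha s}(1+h(V(s)))\dd s\leqslant c(1+x)^{n+1}.
\end{equation}
Run the same policy from $x+\varepsilon$, where $\varepsilon\leqslant1$. The new workload is $V+(\varepsilon-\ell)^+$, which equals $V$ after time $\sigma$. Since $h(y+\varepsilon)-h(y)\leqslant c\varepsilon(1+h(y))$, we obtain
\[
0\leqslant v_i^\alpha(x+\varepsilon)-v_i^\alpha(x)\leqslant c\varepsilon(1+x)^{n+1}.
\]
The Arzel\`a--Ascoli theorem provides the sequence and the limits, and dominated convergence gives \eqref{eq:opt} with $\alpha=0$. The proof of \eqref{eq:busy} applies to the limit as well, and $\tau_0\leqslant\sigma$.

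By the Abelian theorem, the average cost of any policy is at least $\lim\alpha v_i^\alpha(x)=g$. For a greedy policy, Lemma~\ref{l:mart} and $v\geqslant0$ give $EC(t)\leqslant gt+v_i(x)$.
\end{proof}

\section{The optimal regulation}\label{s:opt}

In this section we work in one of two settings:
\begin{itemize}
\item[(I)] $\alpha=0$ and $\mu_1>0$, with any menu;
\item[(II)] $\alpha>0$, $h(x)=x$ and $\Phi_1(\alpha)\leqslant\Phi_0(\alpha)$, in the switching model with $B=0$.
\end{itemize}
Write $\Phi=\Phi_1(\alpha)$, $M=M_\alpha$ and $g_1=Eh(M)+r_1$. In both settings $\psi_0(\Phi)\leqslant\alpha=\psi_1(\Phi)$. In (I), let $(v,g)$ be as in Lemma~\ref{l:exist}(ii). In (II), put $g=g_1$ and $v=v^\alpha-g_1/\alpha$, which also solves \eqref{eq:opt}. Define
\[
\gamma=g_1-g,\qquad \beta=c_\alpha\gamma .
\]
Thus $\Phi=0$ in (I), and $\beta=\gamma=0$ in (II).

\subsection{Subtracting the value of environment 1}

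Put
\[
U(x)=\frac1{\mu_1}\int_0^x\big(Eh(s+M)-Eh(M)\big)\dd s\quad\text{in (I)},\qquad
U(x)=\frac x\alpha-\frac{1-\e^{-\Phi x}}{\alpha\Phi}\quad\text{in (II)}.
\]
This function is nonnegative and convex, with $U'(0)=0$ and $U''(x)=O(x^{n-1})$. Moreover,
\begin{equation}\label{eq:U}
(\A_1-\alpha)U+h=Eh(M).
\end{equation}
In (II) this is a direct computation, since $EM=1/\Phi-\mu_1/\alpha$. In (I), Lemma~\ref{l:pot} shows that $U(x)+xEh(M)/\mu_1=E_x\int_0^{\tau_0}h(X_1(t))\dd t$, and \eqref{eq:U} follows from It\^o's formula. The function that decides the form of the optimal policy is
\begin{equation}\label{eq:H}
H=(\A_0-\A_1)U .
\end{equation}
It depends only on $h$, $\alpha$ and the two inputs. In (I) it satisfies $H=(\mu_1-\mu_0)U'+O(x^{n-1})$.

Define
\[
y_i=v_i-U,\qquad f=H+r_0-r_1,\qquad \kappa_a=k_a+\mathcal{B}_aU-U .
\]
Each $\kappa_a$ is nondecreasing because $U$ is convex. By \eqref{eq:ito} and \eqref{eq:U}, the process
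\begin{equation}\label{eq:Zy}
\tilde Z(t)=\e^{-\alpha t}y_{J(t)}(V(t))+\int_0^t\e^{-\alpha s}\big(\gamma+f(V(s))\one\{J(s)=0\}\big)\dd s+\sum_{S\leqslant t}\e^{-\alpha S}\kappa_{a(S)}(V(S-))
\end{equation}
differs from $Z$ by a martingale. So $\tilde Z$ is a submartingale for every policy and a martingale for a greedy one. Finally, put
\[
\Delta=v_0-v_1,\qquad m=m_1=q_1\max\{-\Delta,0\},\qquad b(s)=Em(s+M),\qquad w_i(x)=\e^{\Phi x}y_i(x)-\beta x .
\]

\begin{lem}\label{l:w}
For $z\geqslant x\geqslant0$,
\begin{equation}\label{eq:w}
w_1(z)-w_1(x)=-c_\alpha\int_x^z\e^{\Phi s}b(s)\dd s .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:marti} and \eqref{eq:U}, the process
\begin{equation}\label{eq:y1}
\e^{-\alpha t}y_1(Y_1(t))+\int_0^t\e^{-\alpha s}\big(\gamma-m(Y_1(s))\big)\dd s
\end{equation}
is a martingale. Start it from $z$, stop it at $\tau_x\wedge t$ and let $t\to\infty$. The contribution of $y_1$ on $\{t<\tau_x\}$ vanishes: in (II) by discounting, and in (I) by Lemmas~\ref{l:pot} and~\ref{l:tail}. Lemma~\ref{l:pot} then gives
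\[
y_1(z)=\e^{-\Phi(z-x)}y_1(x)+c_\alpha\int_x^z\e^{-\Phi(z-s)}(\gamma-b(s))\dd s,
\]
which is \eqref{eq:w}.
\end{proof}

\subsection{The lower threshold}

We now assume that
\begin{equation}\label{eq:mon}
f(x)\ \text{ and }\ \e^{\Phi x}f(x)\ \text{ are nondecreasing.}
\end{equation}
In (I) this simply says that $H$ is nondecreasing. Write $D_\varepsilon\phi(x)=\phi(x+\varepsilon)-\phi(x)$.

\begin{lem}\label{l:comp}
Under \eqref{eq:mon}, the functions $y_0$ and $y_1$ are nondecreasing. Moreover, for $z\geqslant x\geqslant0$, $\varepsilon>0$ and $i=0,1$,
\begin{equation}\label{eq:comp}
D_\varepsilon w_i(z)\geqslant\min\{0,\,D_\varepsilon w_0(x),\,D_\varepsilon w_1(x)\}.
\end{equation}
\end{lem}
\begin{proof}
Let $V$ start from $(z+\varepsilon,i)$ under a greedy policy, and let $V'$ start from $(z,i)$ under the same policy. Then $V'\leqslant V$. The process \eqref{eq:Zy} is a martingale $\tilde Z$ for $V$ and a submartingale $\tilde Z'$ for $V'$. Twice below we stop at $\tau\wedge t$, where $\tau$ is a downward passage time of $V$, and let $t\to\infty$. The contribution of $\{t<\tau\}$ vanishes: in (II) by discounting, and in (I) by Lemmas~\ref{l:tail} and~\ref{l:exist}(ii).

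The difference $\tilde Z-\tilde Z'$ is a supermartingale, and $f$ and the $\kappa_a$ are nondecreasing. Hence $\e^{-\alpha t}(y_J(V)-y_J(V'))$ is a supermartingale. It vanishes when $V$ hits zero, so $y_i(z+\varepsilon)\geqslant y_i(z)$.

Now let $\tau$ be the time at which $V$ hits $x+\varepsilon$. Up to $\tau$ we have $V'=V-\varepsilon$. There are no negative jumps, so $V'(\tau)=x$. Consider the supermartingale $\e^{\Phi\varepsilon}\tilde Z-\tilde Z'$. Its cost terms are nondecreasing up to $\tau$. This follows from \eqref{eq:mon}, from $\gamma(\e^{\Phi\varepsilon}-1)=0$, and from the fact that in (II) each $\kappa_a$ is a nonnegative constant. With $\delta_j(s)=\e^{\Phi\varepsilon}y_j(s+\varepsilon)-y_j(s)$, we obtain
\[
\delta_i(z)\geqslant E\big[\e^{-\alpha\tau}\delta_{J(\tau)}(x);\tau<\infty\big].
\]
In (I), $\tau$ is finite and $\delta_j=D_\varepsilon w_j+\beta\varepsilon$, so \eqref{eq:comp} follows. In (II), $\delta_j(s)=\e^{-\Phi s}D_\varepsilon w_j(s)$. Since $\psi_j(\Phi)\leqslant\alpha$ for both $j$, the process $\e^{-\alpha t-\Phi V'(t)}$ is a supermartingale up to $\tau$. Therefore $E\e^{-\alpha\tau}\leqslant\e^{-\Phi(z-x)}$, and \eqref{eq:comp} follows again.
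\end{proof}

\begin{lem}\label{l:lower}
Assume \eqref{eq:mon} and let $L=\inf\{x\geqslant0:\Delta(x)\geqslant0\}\in[0,\infty]$. Then $\Delta\geqslant0$ on $[L,\infty)$, and $w_1$ is constant there. Also, $\alpha y_1(0)=\gamma-b(0)$.
\end{lem}
\begin{proof}
The function $y_1$ grows at most linearly. In (II) this is clear, and in (I) it follows from \eqref{eq:w} and the monotonicity of $y_1$. Since $y_0\geqslant y_0(0)$, we get $m(x)=O(x)$. Hence $b$ is continuous, and $w_1$ is continuously differentiable with $w_1'(s)=-c_\alpha\e^{\Phi s}b(s)\leqslant0$.

Take expectations in \eqref{eq:y1}. In (II), start from zero and let $t\to\infty$. In (I), start from the stationary law of $Y_1$. Both give $\alpha y_1(0)=\gamma-b(0)$. Since $c_\alpha\alpha=\Phi$, it follows that
\begin{equation}\label{eq:neumann}
w_1'(0)=\Phi y_1(0)-\beta .
\end{equation}

Suppose that $L<\infty$. We claim that
\begin{equation}\label{eq:record}
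w_1'(s)\geqslant w_1'(L),\qquad s\geqslant L .
\end{equation}
First let $L>0$. The function $w_0-w_1=\e^{\Phi x}\Delta$ vanishes at $L$ and is negative on $[0,L)$. So $D_\varepsilon w_0(L-\varepsilon)>D_\varepsilon w_1(L-\varepsilon)$ for $0<\varepsilon<L$. Inequality \eqref{eq:comp} with $x=L-\varepsilon$ gives $D_\varepsilon w_1(s)\geqslant D_\varepsilon w_1(L-\varepsilon)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves \eqref{eq:record}.

Now let $L=0$. Then $y_0(\varepsilon)\geqslant y_0(0)\geqslant y_1(0)$, so by \eqref{eq:neumann}
\[
D_\varepsilon w_0(0)\geqslant(\e^{\Phi\varepsilon}-1)y_1(0)-\beta\varepsilon=\varepsilon w_1'(0)+o(\varepsilon).
\]
Thus \eqref{eq:record} follows from \eqref{eq:comp} with $x=0$.

By \eqref{eq:record}, we have $b(s)\leqslant\e^{-\Phi(s-L)}b(L)\leqslant b(L)$ for $s\geqslant L$. Lemma~\ref{l:max} gives $b(L)\leqslant m(L)=0$, so $b$ vanishes on $[L,\infty)$. Since $m$ is continuous and $0$ lies in the support of $M$, the function $m$ vanishes there too. This proves both assertions.
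\end{proof}

Lemmas~\ref{l:exist} and~\ref{l:lower} give our first theorem. It places no restriction on the finite menu in environment $0$.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:ass}, $\mu_1>0$, and that $H$ is nondecreasing, where $H$ is defined for $\alpha=0$. For every menu there are $L\in[0,\infty]$ and a stationary policy of minimal average cost that leaves environment $1$ at an inspection if and only if the workload is below $L$.
\end{theorem}

\subsection{The upper threshold}

\begin{theorem}\label{th:two}
Consider the switching model under \eqref{eq:ass}, with any $q_0,q_1\in(0,\infty)$ and $r_0,r_1,k\geqslant0$. In each of the following cases, one two-threshold rule is optimal among all policies, from every initial state:
\begin{enumerate}
\item[\rm(a)] $\alpha=0$, $h(x)=x$, $\mu_1>0$ and $\mu_1\geqslant\mu_0$, with any correction $B$;
\item[\rm(b)] $\alpha>0$, $h(x)=x$, $B=0$ and $\Phi_1(\alpha)\leqslant\Phi_0(\alpha)$;
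\item[\rm(c)] $\alpha=0$, $\mu_1>0$, $B=0$, and $H$ is nondecreasing.
\end{enumerate}
In cases {\rm(a)} and {\rm(c)} the thresholds can be taken finite if $\mu_1>\mu_0$.
\end{theorem}

When $B=0$, the inequality between the two inputs in (a) or (b) is only a choice of labels.

\begin{proof}
\emph{Step 1: condition \eqref{eq:mon}.} In case (c) it is assumed. In case (a) we have $U(x)=x^2/(2\mu_1)$, so $H(x)=(1-\mu_0/\mu_1)x+\text{const}$ is nondecreasing. In case (b),
\[
f(x)=f_\infty-\frac{\alpha-\psi_0(\Phi)}{\alpha\Phi}\,\e^{-\Phi x},\qquad f_\infty=\frac{\mu_1-\mu_0}\alpha+r_0-r_1 .
\]
So \eqref{eq:mon} holds if $f_\infty\geqslant0$.

Suppose that $f_\infty<0$, and write $\Phi_0=\Phi_0(\alpha)$. The cost of staying in environment $0$ for ever is $U_0(x)=x/\alpha+\e^{-\Phi_0x}/(\alpha\Phi_0)+\text{const}$. It satisfies $U_0'(0)=0$, $(\A_0-\alpha)U_0+h+r_0=0$ and
\[
(\A_1-\alpha)U_0+h+r_1=-f_\infty+\frac{\psi_1(\Phi_0)-\alpha}{\alpha\Phi_0}\,\e^{-\Phi_0x}\geqslant0 .
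\]
By \eqref{eq:ito}, every policy costs at least $U_0$. Hence $v_0^\alpha=U_0\leqslant v_1^\alpha$, and the rule $(\infty,\infty)$ is greedy. From now on we may therefore assume \eqref{eq:mon}.

\emph{Step 2: the cases $L=0$ and $L=\infty$.} Let $L$ be as in Lemma~\ref{l:lower}, and put
\[
\Gamma(x)=v_0(x)-k-Ev_1(x+B).
\]
In environment $0$ it is greedy to switch where $\Gamma\geqslant0$ and to stay where $\Gamma\leqslant0$. Since $v_1$ is nondecreasing, $\Gamma\leqslant\Delta<0$ on $[0,L)$. If $L=\infty$, the rule $(\infty,\infty)$ is greedy.

If $L=0$, then $m=b=0$. In cases (a) and (c) this gives $\gamma=0$, that is, $g=g_1$. By \eqref{eq:U} and $U\geqslant0$, the rule $(0,0)$ has average cost at most $g_1$, so it is optimal. In case (b) we get $y_1=0$. Then $\Gamma=y_0-k$ is nondecreasing by Lemma~\ref{l:comp}, and some rule $(0,K)$ is greedy.

\emph{Step 3: the case $0<L<\infty$.} Now $\Gamma(L)\leqslant\Delta(L)=0$. By Lemma~\ref{l:lower}, on $[L,\infty)$ the function $v_1$ coincides with the smooth function
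\[
u(x)=U(x)+\beta x+w_1(L)\e^{-\Phi x}.
\]
Put $p(x)=k+Eu(x+B)$ and $G=(\A_0-\alpha)p+h+r_0-g$. We check that $G$ is nondecreasing. In cases (a) and (c), equation \eqref{eq:U} gives
\[
G(x)=E(H-h)(x+B)+h(x)+\text{const}=H(x)+\text{const}.
\]
In case (b), $u(x)=x/\alpha+d\,\e^{-\Phi x}+\text{const}$ for some $d$. Running the same policy from two levels shows that $v_1$ is Lipschitz with constant $1/\alpha$, so $d\geqslant0$. Then $G(x)=\text{const}-d(\alpha-\psi_0(\Phi))\e^{-\Phi x}$ is nondecreasing.

Let $z\geqslant x\geqslant L$. Start in environment $0$ at a level of at least $x$, and let $\zeta$ be the time of the first switch. Subtract from $Z$ the It\^o martingale of $p$, and note that $k+u(V(\zeta-)+B)-p(V(\zeta-))$ has conditional mean zero. We find that
\[
\e^{-\alpha t}\,\Gamma(V(t))\one\{t<\zeta\}+\int_0^{t\wedge\zeta}\e^{-\alpha s}G(V(s))\dd s,
\]
stopped at or before $\tau_x$, is a submartingale for every policy and a martingale for a greedy one.

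Couple $V$ from $z+\varepsilon$ and $V'$ from $z$ as in Lemma~\ref{l:comp}, up to the time $\tau$ at which $V'$ hits $x$. Since $G$ is nondecreasing, the same passage to the limit gives
\[
D_\varepsilon\Gamma(z)\geqslant E[\e^{-\alpha\tau};\tau<\zeta]\;D_\varepsilon\Gamma(x).
\]
Consequently,
\begin{equation}\label{eq:prop}
D_\varepsilon\Gamma(x)\geqslant0\quad\Longrightarrow\quad D_\varepsilon\Gamma(z)\geqslant0\ \text{ for all }z\geqslant x .
\end{equation}

Suppose that $\Gamma(x')>0$ for some $x'>L$, and let $\varepsilon=(x'-L)/N$ for an integer $N$. As $\Gamma(L)\leqslant0$, one of the $N$ increments of $\Gamma$ between $L$ and $x'$ is positive. By \eqref{eq:prop}, $\Gamma(x'+l\varepsilon)\geqslant\Gamma(x')$ for all integers $l\geqslant0$. Letting $N\to\infty$ shows that $\Gamma\geqslant\Gamma(x')>0$ on $[x',\infty)$. Hence the rule $(L,K)$ with $K=\inf\{x:\Gamma(x)>0\}$ is greedy, and so optimal.

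\emph{Step 4: finiteness.} Let $\alpha=0$ and $\mu_1>\mu_0$, and suppose that $\Gamma\leqslant0$ everywhere. Then staying in environment $0$ is greedy. Start from $x+1$ and stop \eqref{eq:Zy} at $\tau_x\wedge1$. Since $y_0$ and $f$ are nondecreasing,
\[
y_0(x+1)-y_0(x)\geqslant(\gamma+f(x))\,E_{x+1}[\tau_x\wedge1].
\]
The expectation is a positive constant, and $f(x)\geqslant x^n/c$ for large $x$. So $y_0$ grows at least like $x^{n+1}$. But $\Gamma\leqslant0$ and the linear growth of $y_1$ give
\[
y_0(x)\leqslant k+EU(x+B)-U(x)+Ey_1(x+B)=O(x^n).
\]
This contradiction shows that $\Gamma$ is positive somewhere, so the thresholds found above are finite.
\end{proof}

\section{Examples}\label{s:ex}

Throughout this section $\alpha=0$ and $\mu_1>0$.

\subsection{Speed control and admission control}

Suppose that $X_0$ has the law of $X_1$ plus an independent subordinator with drift $d$ and L\'evy measure $\nu$. This includes a server with two speeds, and a gate that shuts off part of the traffic. Then
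\[
H(x)=d\,U'(x)+\int_0^\infty\big(U(x+z)-U(x)\big)\,\nu(\mathrm{d}z),
\]
which is nondecreasing because $U$ is convex. So in the switching model with $B=0$, a two-threshold rule is optimal for every holding cost satisfying \eqref{eq:ass}, convex or not.

\subsection{A quadratic holding cost}

Let $h(x)=x^2$ and $\mu_1>\mu_0$, and let the inputs have finite third moments and variances $s_i^2=\operatorname{Var}X_i(1)$. Then $U'(x)=(x^2+2xEM)/\mu_1$ with $EM=s_1^2/(2\mu_1)$, and $\A_iU=-\mu_iU'+\frac12s_i^2U''+\text{const}$. Hence
\[
H'(x)=\frac{2(\mu_1-\mu_0)}{\mu_1}\,x+\frac{\mu_1s_0^2-\mu_0s_1^2}{\mu_1^2}.
\]
Thus $H$ is nondecreasing if and only if
\[
\mu_0\leqslant0\qquad\text{or}\qquad\frac{s_0^2}{2\mu_0}\geqslant\frac{s_1^2}{2\mu_1}.
\]
The last two fractions are the stationary mean workloads under the two inputs. If the condition fails and the paths are not monotone, Theorem~\ref{th:iff} below gives parameters for which no two-threshold rule is optimal. This already happens for two Brownian inputs.

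\subsection{An inventory model with lost sales}

The following is a controlled version of the inventory model in \cite{PVZ}, with orders placed at inspections. Let $V$ be a stock level, and let $X_0$ and $X_1$ have the same law. Environment $0$ means that an order is outstanding. It arrives after an exponential lead time of rate $q_0$, so all actions have $j_a=1$. The menu may consist of one random amount $B$, or of several amounts from which one is chosen on delivery. Demand that finds no stock is lost, at a cost $\pi\geqslant0$ per unit of $\ell$.

This penalty can be absorbed in the other costs. Indeed,
\[
E\ell(t)=EV(t)-x+\mu_1t-E\sum_{S\leqslant t}B_{a(S)} .
\]
For $s\geqslant t$ we have $EV(s)\geqslant EV(t)-\mu_1(s-t)$, so a finite average holding cost forces $EV(t)=O(\sqrt t)$. Up to a constant, the penalty therefore replaces $k_a$ by $k_a-\pi EB_a$. To restore nonnegativity, add a constant $k'$ to all $k_a$ and add $q_0k'$ to $r_1$. This raises the average cost of every policy by $q_0k'$.

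Here $H=0$, so Theorem~\ref{th:lower} applies under \eqref{eq:ass}. It is optimal to order at an inspection exactly when no order is outstanding and the stock is below a fixed level $L\in[0,\infty]$.

\section{Necessity of the monotonicity condition}\label{s:nec}

\begin{theorem}\label{th:iff}
Consider the average cost in the switching model with $B=0$. Assume \eqref{eq:ass}, that $\mu_1>\max\{\mu_0,0\}$, and that neither input has monotone paths. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $H$ is nondecreasing;
\item[\rm(b)] for all $q_0,q_1\in(0,\infty)$ and $r_0,r_1,k\geqslant0$, some two-threshold rule is optimal.
\end{enumerate}
If {\rm(a)} fails, then for $k=0$ and every sufficiently large $q_0=q_1=q$ there are $r_0,r_1$ such that no two-threshold rule is optimal from any initial state.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:two}(c), only the last statement needs proof. Let $k=0$ and $q_0=q_1=q\geqslant1$. For real $r$ put $r_1=\max\{r,0\}$ and $r_0=\max\{-r,0\}$. We use the notation of setting (I), and define
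\[
\lambda=r-\beta(\mu_1-\mu_0).
\]
Lemma~\ref{l:w} did not use \eqref{eq:mon}. It shows that $w_1$ is nonincreasing and that, for almost every $s$,
\begin{equation}\label{eq:v1}
0\leqslant\mu_1v_1'(s)=Eh(s+M)+r_1-g-b(s).
\end{equation}
Subtracting from \eqref{eq:Zy} the martingale part of $\beta V$, we see that for a greedy policy
\begin{equation}\label{eq:Zw}
w_{J(t)}(V(t))+\int_0^t\big(H(V(s))-\lambda\big)\one\{J(s)=0\}\dd s+\beta\ell(t)
\end{equation}
is a martingale.

\emph{Step 1: any value of $\lambda$ is attained, with $r$ bounded uniformly in $q$.} The minimal cost $g$ is continuous in $r$, hence so is $\lambda$. Also $\lambda\leqslant r$. It suffices to show that $\lambda\to\infty$ as $r\to\infty$, uniformly in $q$.

Let $r>0$ and $\xi=r/(\mu_1-\mu_0)$, so that $r_i-\xi\mu_i=r-\xi\mu_1$ for both $i$. The function $\phi(x)=x+\e^{-\theta x}/\theta$ has $\phi'(0)=0$ and $\A_i\phi\geqslant-\mu_i+\e^{-\theta x}/\theta$. By \eqref{eq:ito},
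\[
EC(t)+\xi\big(E\phi(V(t))-\phi(x)\big)\geqslant t\,\big(h_*(\xi)+r-\xi\mu_1\big),\qquad h_*(\xi)=\min_{y\geqslant0}\Big(h(y)+\frac\xi\theta\e^{-\theta y}\Big).
\]
For an optimal policy, $EV(t)$ is bounded along some sequence $t\to\infty$. Hence $g\geqslant h_*(\xi)+r-\xi\mu_1$, and
\[
\lambda=(\mu_1-\mu_0)(\xi-\beta)\geqslant\frac{\mu_1-\mu_0}{\mu_1}\big(h_*(\xi)-Eh(M)\big).
\]
The right-hand side does not depend on $q$ and tends to infinity with $r$.

\emph{Step 2: the choice of $\lambda$.} The function $H$ is continuous, tends to infinity, and is not nondecreasing. So there are $x_1<x_2$ with
\[
H(x_1)>H(x_2)=\min_{[x_1,\infty)}H .
\]
Choose $\delta,\eta>0$ such that $x_*=x_1+3\eta<x_2$ and $H\geqslant H(x_2)+2\delta$ on $[x_1,x_*]$. Choose $R$ such that $H\geqslant H(x_2)+\delta$ on $[R,\infty)$. Let $t_0>0$ be the mean exit time of $X_0$ from $(-\eta,\eta)$, started from zero. Fix $\delta'\in(0,\delta)$ with $\delta'\e^{\theta R}\leqslant\delta t_0/2$. None of these constants depends on $q$. By Step 1, we can choose $r=r(q)$ in a bounded set such that
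\[
\lambda=H(x_2)+\delta' .
\]

\emph{Step 3: for large $q$, $\Delta<0$ somewhere on $[x_*,\infty)$.} Suppose not. Then on $[x_*,\infty)$ we have $m=b=0$, so $v_1=U+\beta x+\text{const}$ and $m_0=q\Delta$ there. From \eqref{eq:marti} and \eqref{eq:U} we obtain
\[
q\Delta(x_2)=E_{x_2}\big[H(X_0(e_q))-\lambda;\ e_q<\tau_{x_*}\big]+q\,\e^{-\Phi_0(q)(x_2-x_*)}\Delta(x_*).
\]
As $q\to\infty$, the first term tends to $H(x_2)-\lambda=-\delta'$.

For the second term, \eqref{eq:opt} gives, with $Y=Y_0(e_q)$,
\[
0\leqslant\Delta(x_*)\leqslant E_{x_*}\big[h(Y)+r_0+v_1(Y)-v_1(x_*)\big].
\]
By \eqref{eq:v1}, this is bounded uniformly in $q\geqslant1$. Moreover $\Phi_0(q)\geqslant\sqrt q/c$, because $\psi_0$ grows at most quadratically. So the second term tends to zero, and $\Delta(x_2)<0$ for large $q$. This is a contradiction.

\emph{Step 4: for large $q$, $\Delta>0$ somewhere on $[0,x_*]$.} Suppose not, and take the greedy policy that chooses environment $0$ in case of a tie. Let $x\in[x_1,x_1+\eta]$ and start from $(x+\eta,0)$. Lemmas~\ref{l:tail} and~\ref{l:exist}(ii) allow us to stop \eqref{eq:Zw} at $\tau_x$. As $w_1(x)\geqslant w_0(x)$, we get
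\[
w_0(x+\eta)\geqslant w_0(x)+E\int_0^{\tau_x}\big(H(V(s))-\lambda\big)\one\{J(s)=0\}\dd s .
\]
Until $V$ leaves $(x,x+2\eta)$, the environment is $0$ and the integrand is at least $\delta$. At all times before $\tau_x$ the integrand is at least $-\delta'\one\{V(s)\leqslant R\}$. By \eqref{eq:lyap}, the expectation is therefore at least $\delta t_0-\delta'\e^{\theta R}\geqslant\delta t_0/2$.

On the other hand, $w_0(x+\eta)\leqslant w_1(x+\eta)\leqslant w_1(x)$. Hence $m(x)=q(w_1(x)-w_0(x))\geqslant q\delta t_0/2$ for all $x\in[x_1,x_1+\eta]$. It follows that
\[
b(s)\geqslant\tfrac12\,q\,\delta t_0\,P(M\leqslant\eta/2),\qquad s\in[x_1,x_1+\eta/2].
\]
For large $q$ this contradicts \eqref{eq:v1}, since $g\geqslant0$ and $r_1$ is bounded.

\emph{Step 5: every two-threshold rule is strictly suboptimal.} Fix a large $q$. By Steps 3 and 4 and Lemma~\ref{l:exist}(ii), there are open intervals $I_1\subset(0,x_*)$ and $I_2\subset(x_*,\infty)$ and a constant $\delta_1>0$ such that
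\[
v_0^\alpha-v_1^\alpha\geqslant\delta_1\ \text{ on }I_1,\qquad v_0^\alpha-v_1^\alpha\leqslant-\delta_1\ \text{ on }I_2,
\]
for all small $\alpha$ in the sequence of that lemma.

Take a two-threshold rule with finite average cost. In environment $i$ it chooses environment $1$ exactly when the workload is at least a certain threshold. Let $I(i)=I_2$ if this threshold is at most $x_*$, and $I(i)=I_1$ otherwise. Then, for the discounted problem, $\varrho\geqslant q\delta_1$ whenever $V\in I(J)$.

Since the average cost is finite, there is $R'$ such that $\alpha E\int_0^\infty\e^{-\alpha t}\one\{V(t)\leqslant R'\}\dd t\geqslant1/2$ for small $\alpha$. The function
\[
x\mapsto E_x\int_0^\infty\e^{-(1+q)s}\one\{Y_i(s)\in I(i)\}\dd s
\]
is lower semicontinuous. It is also positive: the process $Y_i$ can rise above $I(i)$, and it can then descend through $I(i)$ without negative jumps. So it is at least some $\delta_2>0$ on $[0,R']$, for both $i$. Considering only the period before the next inspection, we get
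\[
E\Big[\int_t^\infty\e^{-(s-t)}\one\{V(s)\in I(J(s))\}\dd s\,\Big|\,\mathcal{F}_t\Big]\geqslant\delta_2\,\one\{V(t)\leqslant R'\}.
\]
Integrate this against $\alpha\e^{-\alpha t}\dd t$, and use $\int_0^s\e^{-\alpha t-(s-t)}\dd t\leqslant2\e^{-\alpha s}$ for $\alpha\leqslant1/2$. The result is
\[
\alpha E\int_0^\infty\e^{-\alpha s}\varrho(s)\dd s\geqslant q\delta_1\delta_2/4 .
\]
By Lemma~\ref{l:exist} and the Abelian theorem, the average cost of the rule is at least $g+q\delta_1\delta_2/4>g$.
\end{proof}

\end{document}
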